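# A Cut Selection Rule and Complexity Bounds for Regularized Benders Decomposition of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Benders method of Luna, Sagastizábal and Solodov for variational inequalities, the subproblem can be chosen to be a projection in the space of multipliers. Iterating that projection alone is Uzawa's method. We ask whether the master program, with its memory of past cuts, can make the iteration slower. We consider problems with linear recourse and a strongly monotone mapping in the coupling variables, and a fixed regularization satisfying Uzawa's stepsize condition. With equality constraints, the master preserves the usual convergence estimates. With inequality constraints it can destroy them. For every large $K$ we construct a nonlinear complementarity problem, with dimension and condition number polynomial in $K$, on which the relative error stays above $K^{-79}$ for $e^K$ iterations. Uzawa's method needs only polynomially many. We then show that testing the sign of one inner product per cut prevents this slowdown. With the test, the gap is nonincreasing and is $O(1/k)$ at the last iterate. If the mapping is also Lipschitz and the coupling matrix has full row rank, convergence is linear, with the contraction factor of Uzawa's method.

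**Keywords** Variational inequalities · Benders decomposition · cut selection · Uzawa's method · iteration complexity

**Mathematics Subject Classification (2010)** 90C33 · 65K10 · 49J53

## 1 Introduction

Benders decomposition [3] solves a structured problem through master programs that accumulate the cuts produced by subproblems. One expects additional cuts to make an iteration more expensive, but not to spoil the convergence estimates. It is useful to recall why this is so in optimization. Consider

$$\min_{x,z}\ c^\top x+h(z)\quad\text{s.t.}\quad Ax+Bz\le d, \tag{1}$$

where $h$ is strongly convex, $z$ is the coupling variable and $x$ is the recourse variable. The dual problem minimizes the smooth function $d^\top\mu+h^*(-B^\top\mu)$ over

$$C=\{\mu\in\mathbb R^p:\ \mu\ge0,\ A^\top\mu+c=0\}. \tag{2}$$

A Benders subproblem with a proximal term in the multipliers takes a projected gradient step on this function. The master then minimizes the function over the convex hull of the multipliers in memory, which includes the newest one. Whatever else is kept, the decrease is at least that of the gradient step.

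Now replace $\partial h$ by a strongly monotone mapping $G$, and consider the variational inequality (VI)

$$\mathrm{VI}\big(\{c\}\times G,\ \{(x,z):Ax+Bz\le d\}\big). \tag{3}$$

The variable $x$ may be absent, in which case $C=\mathbb R^p_+$. For (3), the framework of Luna, Sagastizábal and Solodov [15] gives the following method, where $H$ is a symmetric positive definite matrix.

**Algorithm 1 (Regularized Benders decomposition)**

1. Choose $s^0\in C$. Set $\mu^0=s^0$, $z^0=G^{-1}(-B^\top\mu^0)$, $X^0=\{s^0\}$ and $k:=0$.
2. **Subproblem:** Compute
$$s^{k+1}=\arg\max_{\mu\in C}\ \mu^\top(Bz^k-d)-\tfrac12(\mu-\mu^k)^\top H(\mu-\mu^k). \tag{4}$$
3. **Master program:** Choose a finite set $X^{k+1}\subset\operatorname{conv}\{s^0,\dots,s^{k+1}\}$ containing $s^{k+1}$. Find a solution $(z^{k+1},t^{k+1})$ of
$$\mathrm{VI}\big(G\times\{1\},\ \{(z,t):t\ge s^\top(Bz-d)\ \text{ for all }s\in X^{k+1}\}\big), \tag{5}$$
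with multipliers $\alpha_s$ for the cuts. Set $\mu^{k+1}=\sum_s\alpha_s s$.
4. Set $k:=k+1$ and return to Step 2.

The method of [15] has *full memory*: $X^k=\{s^0,\dots,s^k\}$. The opposite choice, $X^k=\{s^k\}$, is Uzawa's method [1,18]. Since (3) has no objective function, the comparison made above is unavailable. This raises a simple question: *can the cuts in memory do harm?*

We show that they can. Full memory may turn a polynomial number of iterations into an exponential one (Theorem 3). We also identify the cuts responsible. It suffices to admit an old cut into the master only when

$$(s^{k+1}-\mu^k)^\top H(s-\mu^k)\le0,\qquad s\in X^{k+1}\setminus\{s^{k+1}\}. \tag{6}$$

Every selection obeying (6) has the usual convergence guarantees of Uzawa's method (Theorem 1).

Section 2 states the assumptions and discusses related work. Section 3 establishes the estimates for the subproblem. Section 4 analyzes the master with the test (6), and Section 5 the master with full memory. Section 6 contains concluding remarks.

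Our notation is as follows. The problem $\mathrm{VI}(F,Z)$ asks for $u\in Z$ and $w\in F(u)$ with $w^\top(u'-u)\ge0$ for all $u'\in Z$. The Euclidean norm is $|\cdot|$. For multipliers we use $\langle\mu,\mu'\rangle=\mu^\top H\mu'$, with associated norm $\|\cdot\|$ and projection $P_C$. For real $a$, we write $a^\pm=\max\{\pm a,0\}$.

## 2 Primal-dual framework and related work

Throughout, $G$ is maximally monotone, possibly multi-valued, and strong monotonicity holds with modulus $\sigma>0$. Problem (3) has a solution $(x^*,z^*)$ with multiplier $\mu^*$, and we set $D=\|\mu^0-\mu^*\|$. The regularization satisfies

$$B^\top H^{-1}B\preceq2\sigma\tau I\qquad\text{for some }\tau\in(0,1). \tag{7}$$

For $H=I/\gamma$, this is the classical condition $\gamma<2\sigma/|B|^2$. If $G$ is also $L$-Lipschitz and $BB^\top\succeq\ell H$ with $\ell>0$, put

$$q=\big(1-2(1-\tau)\sigma\ell/L^2\big)^{1/2}<1. \tag{8}$$

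In every case, the estimates below also hold with $q=1$.

The inverse of $G$ is single-valued, Lipschitz and everywhere defined. Let

$$z(\mu)=G^{-1}(-B^\top\mu),\qquad f(\mu)=H^{-1}(Bz(\mu)-d),$$

and write $f^k=f(\mu^k)$ and $f^*=f(\mu^*)$.

**Proposition 1** *The following statements hold.*

1. *We have $z^*=z(\mu^*)$, and $\langle f^*,\mu-\mu^*\rangle\le0$ for all $\mu\in C$.*
2. *Step 2 computes $s^{k+1}=P_C(\mu^k+f^k)$. The master is solvable, and its output is characterized by $z^k=z(\mu^k)$ and*
$$\mu^k\in\operatorname{conv}X^k,\qquad\langle f^k,s-\mu^k\rangle\le0\quad\text{for all }s\in X^k. \tag{9}$$
3. *For any two multipliers, the corresponding differences satisfy*
$$-\langle\Delta f,\Delta\mu\rangle\ge\sigma|\Delta z|^2\ge\frac{\|\Delta f\|^2}{2\tau},\qquad\|\Delta\mu+\Delta f\|\le q\|\Delta\mu\|. \tag{10}$$

*Proof* The Karush–Kuhn–Tucker (KKT) conditions for (3) give $\mu^*\in C$ and $z^*=z(\mu^*)$. For $\mu\in C$ we have $A^\top(\mu-\mu^*)=0$, so
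$$\langle f^*,\mu-\mu^*\rangle=(Ax^*+Bz^*-d)^\top(\mu-\mu^*)\le0.$$

The KKT conditions for (5) say that $z=z(\sum_s\alpha_ss)$ and that the $\alpha_s$ are convex weights supported on the cuts that are maximal at $z$. This is (9), a continuous VI on a compact convex set, hence solvable. Completing the square in (4) gives the projection formula.

Finally, $-\langle\Delta f,\Delta\mu\rangle=(-B^\top\Delta\mu)^\top\Delta z\ge\sigma|\Delta z|^2$, while $\|\Delta f\|^2\le2\sigma\tau|\Delta z|^2$ by (7). Therefore
$$\|\Delta\mu+\Delta f\|^2\le\|\Delta\mu\|^2-2(1-\tau)\sigma|\Delta z|^2.$$
Under the assumptions for (8), $L^2|\Delta z|^2\ge|B^\top\Delta\mu|^2\ge\ell\|\Delta\mu\|^2$. □

Progress is measured by the residual and the gap,

$$r^k=s^{k+1}-\mu^k,\qquad g_k=\langle f^k,r^k\rangle.$$

Algorithm 1 with full memory is [15, Algorithm 2] with the following choices. The pair $(x,z)$ forms the first block of variables, and the second block is void. The inverse of $G$ is approximated by the constant $z^k$. Then $g_k$ is the absolute value of the convergence gap in [15]. When $x$ is absent, (4) is the bound-constrained quadratic program of [15, Section 3.1].

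The convergence results for Benders and Dantzig–Wolfe decomposition of VIs in [6,13,14,15] do not provide complexity estimates. Recent work on Frank–Wolfe methods for VIs [9,11] does give rates, but for prescribed steps and without a master program. The closest quantitative results we know concern Galerkin approximations without an energy [4,5,7]. They bound the increments of solutions on nested subspaces. Here the sets are convex hulls, they need not be nested, and we compare the method with the projection iteration that generates their vertices.

Our contributions are the following. First, under (6) we obtain rates independent of the dimension and of the number of cuts kept. This extends the classical estimates for the projection iteration to methods with a master program. Second, the test is automatically passed for equality constraints, so in that case the rates apply to full memory. Third, for inequality constraints we prove that the dimension-free worst-case rate of full memory lies between two negative powers of $\log k$.

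## 3 Regularized Benders subproblem

The estimates in this section hold for every choice of the sets $X^k$. They rest on the projection inequality

$$\langle f^k-r^k,\mu-s^{k+1}\rangle\le0\qquad\text{for all }\mu\in C. \tag{11}$$

The first proposition collects standard consequences.

**Proposition 2** *For every $k$, we have $\|r^k\|^2\le g_k$ and*

$$\|s^{k+1}-\mu^*\|^2\le\|\mu^k-\mu^*\|^2-(1-\tau)\|r^k\|^2. \tag{12}$$

*All the points $s^k$ and $\mu^k$ lie within distance $D$ of $\mu^*$, and*

$$\sigma|z^k-z^*|^2\le g_k+D\sqrt{g_k}. \tag{13}$$

*Proof* Taking $\mu=\mu^k$ in (11) gives the first claim. Taking $\mu=\mu^*$ and using Proposition 1,
$$\langle r^k,s^{k+1}-\mu^*\rangle\le\langle f^k-f^*,s^{k+1}-\mu^*\rangle\le-\frac{\|f^k-f^*\|^2}{2\tau}+\|f^k-f^*\|\|r^k\|\le\frac\tau2\|r^k\|^2.$$
This is equivalent to (12). The distance bound follows by induction and convexity. Finally,
$$\sigma|z^k-z^*|^2\le\langle f^k,\mu^*-\mu^k\rangle\le g_k+\langle r^k,\mu^*-s^{k+1}\rangle,$$
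which gives (13). □

The next estimate replaces the decrease of the objective. It resembles the three-point inequality for proximal gradient steps [2, Lemma 2.3], but uses no function values.

**Proposition 3** *For every $k$,*

$$g_{k+1}+\|\mu^{k+1}-s^{k+1}\|^2\le q^2\|\mu^{k+1}-\mu^k\|^2. \tag{14}$$

*Proof* Put $e=s^{k+1}-\mu^{k+1}$ and $w=f^{k+1}-f^k+r^k$. Then $r^{k+1}-e=s^{k+2}-s^{k+1}$. By (9), $\langle f^{k+1},e\rangle\le0$. Using (11) with $\mu=s^{k+2}$, we obtain
$$g_{k+1}\le\langle f^{k+1},s^{k+2}-s^{k+1}\rangle\le\langle w,r^{k+1}-e\rangle.$$
Consequently,
$$2g_{k+1}\le\|w\|^2+\|r^{k+1}\|^2-2\langle w,e\rangle\le\|w-e\|^2-\|e\|^2+g_{k+1}.$$
Since $w-e=(\mu^{k+1}+f^{k+1})-(\mu^k+f^k)$, the claim follows from (10). □

## 4 Benders master program with cut selection

Let $\alpha_k$ be the multiplier of the newest cut $s^{k+1}$ in (5). Weight placed on old cuts may undo the progress in (12). Under the test, the gap then shrinks enough to compensate.

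**Theorem 1** *Under the assumptions of Section 2, suppose that (6) holds at every iteration.*

1. *For every $k\ge0$,*
$$g_{k+1}\le q^2(2\alpha_k-1)\|r^k\|^2\le q^2g_k. \tag{15}$$
2. *For every $k\ge1$,*
$$g_k\le\frac{D^2}{(1-\tau)k}.$$
*In particular, $z^k\to z^*$.*
3. *If $G$ is Lipschitz and $B$ has full row rank, then with $q$ given by (8),*
$$\|\mu^k-\mu^*\|\le\frac{2q^kD}{1-q}.$$

*Proof* 1. Write $\mu^{k+1}=\alpha_ks^{k+1}+(1-\alpha_k)v$, where $v$ is a convex combination of the other elements of $X^{k+1}$. If $\alpha_k=1$, take $v=\mu^k$. By (6), $\langle r^k,v-\mu^k\rangle\le0$. Hence
$$\|\mu^{k+1}-\mu^k\|^2-\|\mu^{k+1}-s^{k+1}\|^2=2\langle r^k,\mu^{k+1}-\mu^k\rangle-\|r^k\|^2\le(2\alpha_k-1)\|r^k\|^2.$$
Combining this with (14) and $q\le1$ proves (15).

2. Let $b_k=D^2-\|\mu^k-\mu^*\|^2$. We show by induction that $b_k\ge(1-\tau)kg_k$. This is clear for $k=0$. Since $\|v-\mu^*\|\le D$, convexity and (12) give
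$$b_{k+1}\ge\alpha_k\big(b_k+(1-\tau)\|r^k\|^2\big)\ge(1-\tau)(k+1)\,\alpha_k\|r^k\|^2.$$
By (15) with $q=1$, we have $g_{k+1}\le(2\alpha_k-1)\|r^k\|^2\le\alpha_k\|r^k\|^2$. This completes the induction. Now use $b_k\le D^2$ and (13).

3. The map $\mu\mapsto P_C(\mu+f(\mu))$ is a $q$-contraction with fixed point $\mu^*$. Thus $(1-q)\|\mu^k-\mu^*\|\le\|r^k\|$. By (15), $\|r^k\|\le q^k\|r^0\|\le2q^kD$. □

The test leaves considerable freedom. The aggregate $\mu^k$ always passes it, and a rejected cut may be readmitted later. Moreover, the proof needs (6) only for the single point $v$. One may therefore solve the full master first, and select cuts only if that point fails the test.

**Corollary 1** *Suppose the constraints in (3) are equalities, so that the condition $\mu\ge0$ is removed from (2). Then the conclusions of Theorem 1 hold with full memory.*

*Proof* The preceding proofs apply unchanged. Since $C$ is affine, $f^k-r^k$ is orthogonal to $C-C$. For $s\in X^k$, (9) then gives $\langle r^k,s-\mu^k\rangle=\langle f^k,s-\mu^k\rangle\le0$, which is (6). □

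## 5 Benders master program with full memory

We return to inequality constraints and keep all the cuts.

### 5.1 A logarithmic upper bound

We use Hilbert's inequality [8]: for finite real sequences,
$$\Big|\sum_{i\ne j}\frac{a_ib_j}{j-i}\Big|\le\pi\Big(\sum_ia_i^2\Big)^{1/2}\Big(\sum_jb_j^2\Big)^{1/2}.$$
Applied coordinatewise, it also holds for inner products of vectors. The logarithm below is the familiar one from triangular truncation [16], a tool brought to Galerkin methods in [4].

**Theorem 2** *Under the assumptions of Section 2, Algorithm 1 with full memory satisfies, for every $N\ge1$,*
$$\min_{k<N}g_k\le\frac{4\pi D\,(\|f^*\|+2D)}{\log(1+N/2)}.$$

*Proof* Let $i<j$ and $a=\langle f^j,\mu^j-\mu^i\rangle$. By (9), $a\ge0$ and $\langle f^j,r^i\rangle\le a$. Thus
$$g_i\le\|f^i-f^j\|\|r^i\|+a\le\tfrac12\|f^i-f^j\|^2+\tfrac12g_i+a.$$
Together with (10), this gives $g_i/2\le\langle f^i,\mu^j-\mu^i\rangle$. Add $a\ge0$ on the right, divide by $j-i$, and sum over $0\le i<j\le N$:
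$$\frac12\min_{k<N}g_k\sum_{i<j}\frac1{j-i}\le\sum_{i\ne j}\frac{\langle f^i,\mu^j-\mu^*\rangle}{j-i}-\sum_{i\ne j}\frac{\langle f^i,\mu^i-\mu^*\rangle}{j-i}.$$
We have $\|\mu^i-\mu^*\|\le D$ and $\|f^i\|\le\|f^*\|+2D$. By Hilbert's inequality, each sum on the right is at most $\pi(N+1)D(\|f^*\|+2D)$ in absolute value. The sum on the left equals $(N+1)\sum_{t=2}^{N+1}1/t\ge(N+1)\log(1+N/2)$. □

### 5.2 A long sequence of rotating multipliers

We next show that no negative power of $N$ can replace the logarithmic rate. We first prescribe a run of the algorithm, and then construct a mapping that produces it. In this construction $x$ is absent, $B=H=I$ and $d=0$.

The multipliers have three blocks.

- The first descends steeply, and during the descent the algorithm stores a supply of distant cuts.
- The second rotates in many planes, with frequencies spread over an exponential range. The rotation is damped and, left alone, would converge.
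- The third controls which stored cuts are active. The master gives these cuts a tiny weight, just enough to sustain the rotation.

Fix $\tau\in(0,1)$ and put $\sigma=1/(2\tau)$. For a large integer $K$, let

$$\begin{gathered}N=\lfloor e^K\rfloor,\qquad n=13K^3,\qquad J=256(n+1),\qquad R=K^{60},\\ \delta=K^{-14},\qquad\eta=K^{-18},\qquad\omega=K^{-22},\qquad\rho=K^{-7}\sqrt\omega,\qquad\Lambda=\delta\sqrt\omega/R.\end{gathered}$$

All statements below are for sufficiently large $K$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$, uniformly in the iteration indices. The exponents have not been optimized.

*Frequencies.* There exist $\omega_1,\dots,\omega_n\in(0,\omega]$ such that

$$\sum_{a=1}^n\sin(\omega_at)\ge6K^2\qquad\text{for all integers }t\in[1/\omega,2N]. \tag{16}$$

Indeed, take $\omega_a=\omega e^{-U_a}$, with the $U_a$ independent and uniform on $[0,K]$. The integral $\int_0^u(\sin v)/v\,dv$ is at least $0.94$ for $u\ge1$, and at most $u$ for $u\ge0$. Therefore
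$$\mathbb E\sin(\omega_at)=\frac1K\int_{\omega te^{-K}}^{\omega t}\frac{\sin v}{v}\,dv\ge\frac{0.9}K.$$
By Hoeffding's inequality [10], a sum of $n$ independent variables in $[-1,1]$ falls $u$ below its mean with probability at most $e^{-u^2/(2n)}$. Taking $u=5.7K^2$, we see that (16) fails for a given $t$ with probability at most $e^{-1.2K}$. A union bound proves the claim.

Set $\omega_0=\omega$, $\nu_0=(1-\delta)\omega$, and $\nu_a=\max\{\omega_a,\eta^2\omega\}$ for $a\ge1$. Regard $\mathbb C^{n+1}$ as $\mathbb R^{2n+2}$, with $\|\cdot\|_1$ referring to the real coordinates. Define the linear map $S$ by
$$(S\xi)_a=\nu_a(\mathrm i-\eta)\xi_a,\qquad a=0,\dots,n.$$

*Heights.* Let $y_k=J\rho[(1-1/J)^k-1]$ for $k\le0$, and $y_k=0$ for $k\ge0$. Then

$$y_{k+1}=y_k-\rho-y_k/J\quad\text{and}\quad y_k\ge\rho\qquad\text{for }k<0. \tag{17}$$

Let $T$ be the least integer with $y_{-T}\ge J^2R$. We have $T=O(J\log K)$, so $\omega T=o(1)$. The distant cuts will have indices in $\mathcal A=\{-T-J,\dots,-T-1\}$. For $l\in\mathcal A$ and $k>l$,

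$$J^2R\le y_l\le3J^2R,\qquad y_l-y_k\ge JR,\qquad\Lambda y_l=o(\rho),\qquad\rho y_l=o(R\sqrt\omega). \tag{18}$$

*Distant points.* Let $v^l$, $l\in\mathcal A$, enumerate the $J$ vectors $R(w\pm e/4)$. Here $w$ ranges over 64 equally spaced unit vectors in the complex coordinate $a=0$, and $e$ over the $2n+2$ real coordinate vectors. Put
$$E_l(\xi)=\langle S\xi,v^l-\xi\rangle-\rho y_l.$$

*Rotation.* Let $\hat\xi^k_a=\nu_a^{-1/2}e^{\mathrm i\omega_ak}$ for all integers $k$. Define
$$\xi^k=\hat\xi^k\quad(k\ge0),\qquad\xi^k=(I+S)^k\hat\xi^0\quad(-T\le k<0).$$
Since $\omega T=o(1)$, we have $|\xi^k_a|=(1+o(1))\nu_a^{-1/2}$. Hence

$$\tfrac12\sqrt\omega\le\|S\xi^k\|\le2\sqrt{n\omega},\qquad\|\xi^k\|_1=O(K^{32})=o(R). \tag{19}$$

**Proposition 4** *The sequence $\{\xi^k\}$ has the following properties.*

1. *For each $k\ge0$ there are convex weights $\lambda^k_l$, $l\in\mathcal A$, such that*
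$$\xi^{k+1}=\xi^k+S\xi^k+\Lambda\sum_l\lambda_l^k(v^l-\xi^k), \tag{20}$$
*and $E_l(\xi^k)\ge R\sqrt\omega/2$ whenever $\lambda^k_l>0$.*
2. *For $-T\le j<k\le N$, we have $\langle S\xi^k,\xi^j-\xi^k\rangle\le-\omega/4$.*

*Proof* 1. For any integer $k$, let $\psi^k=\hat\xi^{k+1}-\hat\xi^k-S\hat\xi^k$. Its coordinates are
$$\psi^k_a=\big[(e^{\mathrm i\omega_a}-1-\mathrm i\omega_a)+\mathrm i(\omega_a-\nu_a)+\eta\nu_a\big]\hat\xi^k_a.$$
For $a\ge1$, each of the three terms has modulus at most $\eta\sqrt\omega$. For $a=0$ the first and third are $O(\eta\sqrt\omega)$, and the second is $(1+o(1))\delta\sqrt\omega\,\mathrm ie^{\mathrm i\omega k}$. Put $w^k=(\mathrm ie^{\mathrm i\omega k},0,\dots,0)$. As $n\eta=o(\delta)$,

$$\|\psi^k-\delta\sqrt\omega\,w^k\|_1=o(\delta\sqrt\omega). \tag{21}$$

For $k\ge0$, choose among the 64 vectors a $w$ within angle $\pi/64$ of $w^k$. By (19) and (21), the point $\xi^k+\psi^k/\Lambda$ is within $\ell_1$-distance $R/4$ of $Rw$. It is therefore a convex combination of the vectors $R(w\pm e/4)$, which gives (20).

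We have $\langle S\xi^k,w\rangle\ge0.99\sqrt\omega$, and every real coordinate of $S\xi^k$ is at most $1.01\sqrt\omega$ in absolute value. Thus $\langle S\xi^k,v^l\rangle\ge0.7R\sqrt\omega$ for the vectors used. The bound on $E_l$ follows from $\langle S\xi^k,\xi^k\rangle\le0$ and (18).

2. For integers $1\le t\le2N$,

$$\langle S\hat\xi^k,\hat\xi^{k-t}-\hat\xi^k\rangle=\sum_{a=0}^n\big[\eta(1-\cos\omega_at)-\sin\omega_at\big]\le-\tfrac12\min\{\omega t,1\}. \tag{22}$$

If $\omega t\le1$, every summand is nonpositive and the one with $a=0$ gives the bound. Otherwise the bound follows from (16) and $n\eta=o(1)$. This settles the case $j\ge0$.

Suppose $j<0\le k$. For negative $j$,
$$\xi^j-\hat\xi^j=(I+S)^{-1}(\xi^{j+1}-\hat\xi^{j+1}+\psi^j).$$
By (21) and $\omega T=o(1)$, it follows that $\|\xi^j-\hat\xi^j\|\le3|j|\delta\sqrt\omega$. Hence (19) and (22) give
$$\langle S\xi^k,\xi^j-\xi^k\rangle\le-\tfrac12\omega|j|+6\delta\sqrt n\,\omega|j|\le-\omega/4.$$

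Finally, suppose $k<0$. Put $t=k-j\le T$ and $\zeta_a=\nu_a(\mathrm i-\eta)$. Coordinate $a$ contributes
$$|\xi_a^k|^2\operatorname{Re}\big[\bar\zeta_a((1+\zeta_a)^{-t}-1)\big]=-t\,|\zeta_a\xi_a^k|^2\,(1+O(\omega T)).$$
All contributions are negative, and the one with $a=0$ is at most $-\omega/2$. □

### 5.3 An exponentially long run

For the moment, work on the cone $C_0=\mathbb R_+\times\mathbb C^{n+1}\times\mathbb R_+^{\mathcal A}$, and number the iterations from $-T-J$. Let $e^l$ be the coordinate vectors of $\mathbb R^{\mathcal A}$. Prescribe the subproblem solutions
$$s^l=(y_l,v^l,Re^l)\quad(l\in\mathcal A),\qquad s^k=(y_k,\xi^k,0)\quad(k\ge-T),$$
the master solutions
$$\mu^k=s^k\quad(k<0),\qquad\mu^k=(1-\Lambda)s^k+\Lambda\sum_l\lambda_l^ks^l\quad(0\le k\le N),$$
and the values

$$f^l=s^{l+1}-s^l\quad(l\in\mathcal A),\qquad f^k=\Big(-\rho-\frac{y_k}J,\ S\xi^k,\ -\frac1R\big(E_l(\xi^k)^+\big)_{l\in\mathcal A}\Big)\quad(-T\le k\le N). \tag{23}$$

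Add an index $*$ for the solution, with $y_*=0$, $\xi^*=0$ and $\mu^*=s^*=0$. The second formula in (23) then gives $f^*=(-\rho,0,0)$.

**Proposition 5** *For $-T-J\le k\le N$, we have $s^{k+1}=P_{C_0}(\mu^k+f^k)$ and*

$$\langle f^k,\mu^k-s^k\rangle=0,\qquad\langle f^k,s^j-\mu^k\rangle\le0\quad\text{for all }j\le k. \tag{24}$$

*Proof* For $k<0$, the projection formula follows from the definitions and (17). For $k\ge0$, the first block of $\mu^k+f^k$ is negative by (18), and the second is $\xi^{k+1}$ by (20). The entries of the third block are $\delta\sqrt\omega\,\lambda_l^k-E_l(\xi^k)^+/R$, which are nonpositive by Proposition 4.

We now check that $\langle f^k,s^j-s^k\rangle\le0$ for $j<k$. If $k\in\mathcal A$, the first block contributes at most $-(JR)^2$, and the others contribute $O(R^2)$. If $j\ge-T$, the first block contributes a nonpositive amount, the second a negative amount by Proposition 4, and the third zero. In the remaining case, $j=l\in\mathcal A$ and $k\ge-T$, direct substitution gives
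$$\langle f^k,s^l-s^k\rangle=-E_l(\xi^k)^--\frac{y_k}J(y_l-y_k-J\rho).$$
This is nonpositive by (18). It vanishes when $k\ge0$ and $\lambda_l^k>0$. Both assertions in (24) follow. □

It remains to show that these data come from a well-conditioned mapping.

**Proposition 6** *For any two indices in $\{-T-J,\dots,N\}\cup\{*\}$, the corresponding differences satisfy*

$$-\langle\Delta f,\Delta\mu\rangle\ge\sigma\|\Delta f\|^2+K^{-77}\|\Delta\mu\|^2. \tag{25}$$

*Proof* Call the indices $j\ne k$, and denote the left side by $W$.

First suppose $j\in\mathcal A$, and $k>j$ or $k=*$. Put $u=y_j-y_k\ge JR$. The first coordinate of $f^k-f^j$ is $u/J$. By (18), that of $\mu^j-\mu^k$ lies in $[u/2,u]$. The other blocks of all these vectors have norm $O(R)$. Thus $W\ge u^2/(2J)-O(R^2)$, while the right side of (25) is at most $\sigma u^2/J^2+K^{-77}u^2+O(R^2)$. Since $u^2/J\ge JR^2$, inequality (25) holds.

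Now suppose that neither index is in $\mathcal A$. Let $Q=\sum_a\nu_a|\Delta\xi_a|^2$. Then

$$\|S\Delta\xi\|^2\le2\omega Q,\qquad\eta^2\omega\|\Delta\xi\|^2\le Q,\qquad\|\Delta\xi\|\ge\tfrac18\sqrt{\omega/n}. \tag{26}$$

The last bound follows from item 2 of Proposition 4 and (19), or from (19) alone if one index is $*$. Also, $\langle S\xi,\xi\rangle=-\eta\sum_a\nu_a|\xi_a|^2$ and $\|v^l\|\le5R/4$. With (19), these imply

$$|E_l(\xi^j)-E_l(\xi^k)|\le2R\|S\Delta\xi\|. \tag{27}$$

Write $\chi^k=\mu^k-s^k$. The equality in (24) gives
$$W=\frac{(\Delta y)^2}J+\eta Q+\langle f^j,\chi^k\rangle+\langle f^k,\chi^j\rangle.$$
We show that the last two terms are negligible. By symmetry, consider the first of them. It vanishes unless $k\ge0$, and then
$$\langle f^j,\chi^k\rangle=-\Lambda\sum_l\lambda_l^k\Big[\frac{y_jy_l}J+E_l(\xi^j)^-+\langle S\xi^j,\xi^k-\xi^j\rangle\Big].$$
The three terms in brackets are estimated as follows.

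- Here $|\Delta y|=y_j$, and either $y_j=0$ or $y_j\ge\rho$. By (18), $\Lambda y_jy_l/J\le o(1)\,(\Delta y)^2/J$.
- If $\lambda^k_l>0$, Proposition 4 and (27) give $E_l(\xi^j)^-\le(2R\|S\Delta\xi\|-R\sqrt\omega/2)^+$. Using $(a-b)^+\le a^2/(4b)$ for $b>0$,
$$\Lambda E_l(\xi^j)^-\le2\delta\|S\Delta\xi\|^2\le4\delta\omega Q=o(\eta Q).$$
- By (19) and (26),
$$\Lambda\|S\xi^j\|\|\Delta\xi\|\le16\Lambda n\|\Delta\xi\|^2\le\frac{16\Lambda n}{\eta^2\omega}\,Q=O(K^{-24})\,Q=o(\eta Q).$$

It follows that $W\ge\frac12\big((\Delta y)^2/J+\eta Q\big)$.

On the other hand, (23), (26) and (27) yield
$$\|\Delta f\|^2\le(\Delta y)^2/J^2+2(1+4J)\omega Q=o(W),$$
because $J\omega=o(\eta)$. Finally, $\|\chi^j\|+\|\chi^k\|=o(\rho)=o(\|\Delta\xi\|)$ by (18) and (26). Therefore
$$K^{-77}\|\Delta\mu\|^2\le2K^{-77}\big((\Delta y)^2+\|\Delta\xi\|^2\big)\le2K^{-77}(\Delta y)^2+2K^{-19}Q=o(W).$$
This proves (25). □

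To extend the data we use Kirszbraun's theorem [12]: a Lipschitz map from a subset of $\mathbb R^p$ into $\mathbb R^p$ extends to the whole space with the same constant. This way of producing worst-case operators is standard in performance estimation [17].

**Theorem 3** *Fix $\tau\in(0,1)$. For every sufficiently large integer $K$ there exist a dimension $p=O(K^3)$, a starting point $s^0\in\mathbb R^p_+$, and a mapping $G:\mathbb R^p\to\mathbb R^p$ with the following properties.*

1. *The mapping $G$ is $K^{77}$-Lipschitz and strongly monotone with modulus $1/(2\tau)$. In particular, (7) holds for $B=H=I$.*
2. *On $\mathrm{VI}(G,\{z\le0\})$, Algorithm 1 with full memory and $H=I$ has a unique run. We have $\|f^*\|\le D$ and, for all $0\le k\le e^K$,*
$$|z^k-z^*|\ge K^{-79}|z^0-z^*|>0,\qquad\|\mu^k-\mu^*\|\ge K^{-79}D,\qquad g_k\ge K^{-157}D^2.$$
3. *With any selection of cuts satisfying (6), all three quantities fall below these levels within $O(K^{154}\log K)$ iterations.*

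*Proof* Translate every $s^k$ and $\mu^k$, including $\mu^*$, by adding $2R$ to each real coordinate of the second block. These coordinates become positive. Propositions 5 and 6 then hold with $C_0$ replaced by $\mathbb R^p_+$, where $p=2n+3+J$.

Since $\sigma=1/(2\tau)$, inequality (25) is equivalent to
$$\|\Delta f+\tau\Delta\mu\|^2\le(\tau^2-2\tau K^{-77})\|\Delta\mu\|^2.$$
Applying Kirszbraun's theorem to $\mu^k\mapsto f^k+\tau\mu^k$, we obtain a map $f:\mathbb R^p\to\mathbb R^p$ that interpolates the data and satisfies (25) everywhere. The map $-f$ is continuous and strongly monotone, hence bijective. Set $G=-f^{-1}$. Item 1 follows from (25). Moreover, $f(\mu)=G^{-1}(-\mu)=z(\mu)$ is the map of Section 2.

The point $\mu^*$ is the solution multiplier, because $0\le\mu^*\perp f^*\le0$. Each master has a unique output $\mu^k$, by strong monotonicity of $-f$. Propositions 1 and 5 therefore show that the algorithm, started at $s^{-T-J}$, follows the prescribed run. This run has more than $e^K$ iterations.

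By (18), $\rho\le D\le K^{67}$. By (10), the initial primal error is at most $2D$. Along the run, both $\|f^k-f^*\|$ and $\|r^k\|$ are at least $\sqrt\omega/2=K^{-11}/2$. For indices in $\mathcal A$ this follows from the first block. For the other indices, both vectors have second block $S\xi^k$, and (19) applies. Item 2 now follows from
$$|z^k-z^*|=\|f^k-f^*\|,\qquad\|\mu^k-\mu^*\|\ge\sigma\|f^k-f^*\|,\qquad g_k\ge\|r^k\|^2.$$

For item 3, apply Theorem 1 with $q^2=1-2(1-\tau)\sigma K^{-154}$. It gives $g_k\le4q^{2k}D^2$ for $k\ge1$, together with the bound on $\|\mu^k-\mu^*\|$. For the primal error, use $\sigma|\Delta z|\le\|\Delta\mu\|\le K^{77}|\Delta z|$. □

Theorems 2 and 3 determine the type of the worst-case rate. Fix $\tau$, and consider all problems of Section 2 with $\|f^*\|\le D$, in all dimensions. With full memory, the supremum of $\min_{k\le N}g_k/D^2$ lies between constant multiples of $(\log N)^{-157}$ and $(\log N)^{-1}$ for large $N$. With the test (6), it is at most $1/((1-\tau)N)$.

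## 6 Concluding remarks

For the regularized Benders method studied here, memory is harmless to the standard estimates when the mapping is a gradient or when the constraints are equalities. When neither holds, keeping every cut can require a number of iterations exponential in a power of the dimension and of the condition number. Reducing the stepsize by any fixed factor does not prevent this, since $\tau$ is arbitrary in Theorem 3. The test (6) does prevent it, and it needs no knowledge of the problem's constants.

Several questions remain open. The exponents in Theorem 3 leave a wide gap to Theorem 2, and the construction says nothing about typical instances. Its mapping comes from an extension theorem, and we do not know whether an affine example exists. Finally, our upper bounds do not cover the variants of [15] with a nonvoid second block, with other approximations in the subproblem, or with nonmonotone mappings.
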